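\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Berry-Esseen bound for self-normalized martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan and Shao established an optimal Berry-Esseen bound for self-normalized
martingales with finite moments of order $2p>2$. Their proof rests on
Haeusler's Berry-Esseen theorem and on the inequalities of von Bahr-Esseen and
Rosenthal. We give a short, self-contained proof that uses none of these
results and treats all $p>1$ at once. Its main step is a Taylor expansion of
an explicit supersolution of the heat equation. Haeusler's theorem is obtained
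along the way, and optimality is shown by a simplified example.
\end{abstract}

\begin{keyword}
Self-normalized process \sep Berry-Esseen bounds \sep martingales \sep
heat equation
\MSC Primary 60G42; 60F05; Secondary 60E15
\end{keyword}

\end{frontmatter}

\section{Introduction}

For centered random variables $X_1,\dots,X_n$, write
\[
S_k=\sum_{i=1}^k X_i \qquad\text{and}\qquad [S]_k=\sum_{i=1}^k X_i^2,
\qquad k=0,\dots,n.
\]
When the $X_i$ are independent, the normal approximation of the
self-normalized sum $S_n/\sqrt{[S]_n}$ is well understood. Gin\'e, G\"otze and
Mason \cite{GGM97} characterized asymptotic normality in the i.i.d.\ case.
Berry-Esseen bounds of the classical order are due to Bentkus and G\"otze
\cite{BG96} and to Bentkus, Bloznelis and G\"otze \cite{BBG96}.

From now on, $X_1,\dots,X_n$ are martingale differences with respect to a
filtration $\{\emptyset,\Omega\}=\F_0\subseteq\dots\subseteq\F_n$, with finite
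moments of order $2p$ for some $p>1$. Put
\begin{equation}\label{defN}
\langle S\rangle_k=\sum_{i=1}^k\E[X_i^2|\F_{i-1}],
\qquad
N_n=\sum_{i=1}^n\E|X_i|^{2p}+\E\big|\langle S\rangle_n-1\big|^p ,
\end{equation}
and let $\Phi$ and $\varphi$ be the standard normal distribution function and
density. The basic estimate for standardized martingales is
\begin{equation}\label{haeusler}
\sup_{x\in\R}\big|\PP(S_n\le x)-\Phi(x)\big|\le C_p\,N_n^{1/(2p+1)} .
\end{equation}
Heyde and Brown \cite{HB70} proved it for $p\le2$ by Skorokhod embedding.
Haeusler \cite{H88} proved it for all $p>1$, by modifying a method of
Bolthausen \cite{B82}, and showed that it is sharp. In Bolthausen's method
(see \cite{F19} for a recent account), one alters the martingale so that its
conditional variance is exactly $1$, applies a smoothing inequality, bounds
the Taylor remainders in terms of the unknown distance itself, and solves the
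resulting inequality.

Fan and Shao \cite{FS18} showed that (\ref{haeusler}) remains true, and sharp,
for $S_n/\sqrt{[S]_n}$. They take (\ref{haeusler}) as an input and estimate
$\E|[S]_n-\langle S\rangle_n|^p$, by the von Bahr-Esseen inequality when
$p\le2$ and by Rosenthal's inequality and interpolation when $p>2$. The
extension to mixed normalizations by Wu and Kong \cite{WK21} relies on the
same results.

The purpose of this paper is to prove the theorem of Fan and Shao directly,
without assuming (\ref{haeusler}). We add to the usual test function
$\Phi(x/\sqrt t)$ the heat kernel, multiplied by a bounded increasing function
of $t$. The extra term lifts the test function above the indicator of a
half-line at the terminal time, so no smoothing inequality is needed. It also
makes the test function a strict supersolution of the heat equation. The
surplus absorbs the Taylor remainder pointwise, up to a term of order $2p$, so
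nothing has to be known about the law of $S_k$ at intermediate times. The
martingale is neither stopped nor extended. The only tools are Taylor's
formula and the inequalities of Young, Jensen and Markov.

Several ingredients have earlier sources. Proving limit theorems with
supersolutions is the method of upper functions of Petrovsky and Khinchin
\cite{K33,P34}. Telescoping $\Phi(x/\sqrt t)$ along the remaining conditional
variance comes from Bolthausen \cite{B82} and Grama and Haeusler \cite{GH00};
Ramdas and Martinez-Taboada \cite{RM26} use a related supermartingale to build
confidence sets. Armstrong and Zeitouni \cite[Lemma 3.5]{AZ16} multiply a
self-similar solution by an increasing function of time to obtain a strict
supersolution, in their study of local probabilities for martingales with
bounded steps. Our treatment of $[S]_n$ is a standard truncation followed by
an exponential supermartingale bound in the manner of Freedman \cite{F75}, and
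our example is a simplification of Haeusler's \cite{H88}. What is new, to our
knowledge, is the function (\ref{defU}) and the one-step inequality of
Lemma \ref{lem}.

Section \ref{sec2} states the results, and Section \ref{sec3} contains the
proofs. Throughout, $C_p$ and $c_p$ are positive constants that depend on $p$
alone and may change from one occurrence to the next. A ratio with vanishing
denominator is read as $0$.

\section{Main results}\label{sec2}

The first statement is Theorem 2.1 of Fan and Shao \cite{FS18}.

\begin{theorem}\label{th1}
Let $p>1$, let $\E|X_i|^{2p}<\infty$ for $i=1,\dots,n$, and let $N_n$ be as in
(\ref{defN}). Then
\begin{equation}\label{upper}
\sup_{x\in\R}\Big|\PP\Big(\frac{S_n}{\sqrt{[S]_n}}\le x\Big)-\Phi(x)\Big|
\le C_p\,N_n^{1/(2p+1)} .
\end{equation}
Conversely, for every $n\ge2$ there are martingale differences
$X_1,\dots,X_n$ with $0<N_n\le C_p\,n^{1-p}$ and
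\begin{equation}\label{lower}
\sup_{x\in\R}\Big|\PP\Big(\frac{S_n}{\sqrt{[S]_n}}\le x\Big)-\Phi(x)\Big|
\ge c_p\,N_n^{1/(2p+1)} .
\end{equation}
\end{theorem}

Since $N_n\to0$ in these examples, the exponent $1/(2p+1)$ cannot be
increased. The same proof covers two other normalizations, and so recovers
Theorem 2.2 of \cite{FS18} as well as Haeusler's theorem.

\begin{theorem}\label{th2}
Theorem \ref{th1} remains true with $S_n/\sqrt{\langle S\rangle_n}$, or with
$S_n$, in place of $S_n/\sqrt{[S]_n}$.
\end{theorem}

\section{Proofs of theorems}\label{sec3}

\subsection{A one-step inequality}

Let $\gamma=1/(2p-2)$. For $x\in\R$ and $t\ge1$, define
\begin{equation}\label{defU}
U(x,t)=\Phi(z)+\big(4-t^{-\gamma}\big)\frac{\varphi(z)}{\sqrt t},
\qquad z=\frac{x}{\sqrt t},
\end{equation}
and put $U(x,t)=0$ for $t<1$. Then $0\le U\le3$. For $z\ge0$ we have
$1-\Phi(z)\le\varphi(z)\int_0^\infty e^{-u^2/2}du\le\sqrt3\,\varphi(z)$, so
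\begin{equation}\label{major}
U(x,t)\ge1\qquad\text{if } x\ge0 \text{ and } 1\le t\le3 .
\end{equation}
Both $\Phi(z)$ and $\varphi(z)/\sqrt t$ solve the heat equation
$u_t=\frac12u_{xx}$. Hence, on $t\ge1$,
\begin{equation}\label{defD}
D:=U_t-\tfrac12U_{xx}=\gamma\,t^{-\gamma-3/2}\varphi(z).
\end{equation}
When (\ref{defU}) is differentiated, each $\partial_x$ brings out a factor
$t^{-1/2}$ and each $\partial_t$ a factor $t^{-1}$. Thus, on $t\ge1$,
\begin{equation}\label{deriv}
t^{1/2}|U_x|+t|U_{xx}|+t|U_t|+t^{3/2}|U_{xxx}|+t^2|U_{tt}|
\le C_p(1+z^4)\varphi(z).
\end{equation}

\begin{lemma}\label{lem}
If $\E X=0$, $\E X^2=v$ and $\E|X|^{2p}<\infty$, then for all $x,t\in\R$,
\[
\E\,U(x+X,t)\le U(x,t+v)+C_p\,\E|X|^{2p}.
\]
\end{lemma}

\begin{proof}
We may assume $t\ge1$, since otherwise the left side is $0$. For $h\in\R$, set
$w=h^2+v$ and
\[
R(h)=U(x+h,t)-U(x,t+v)-hU_x-\tfrac12h^2U_{xx}+vU_t ,
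\]
where the derivatives, like $D$ and $z$ below, are taken at $(x,t)$. It is
enough to show that
\begin{equation}\label{key}
|R(h)|\le\tfrac12\,wD+C_p\,w^p .
\end{equation}
Indeed, $\E(X^2+v)=2v$ and $v^p\le\E|X|^{2p}$, so (\ref{key}) gives
\[
\E\,U(x+X,t)-U(x,t+v)=\E R(X)-vD\le C_p\,\E|X|^{2p}.
\]

Put $\rho=\sqrt{w/t}$, so that $|h|\le\rho\sqrt t$ and $v\le\rho^2t$, and let
$\theta=1/(2p-1)\in(0,1)$. If $\rho>\theta/2$, then (\ref{key}) is immediate
from (\ref{deriv}):
\[
|R(h)|\le 3+C_p(\rho+\rho^2)\le C_p\,\rho^{2p}\le C_p\,w^p .
\]

Let $\rho\le\theta/2$. By Taylor's formula in each variable,
\[
R(h)=\tfrac16h^3U_{xxx}(x',t)-\tfrac12v^2U_{tt}(x,t')
\]
with $|x'-x|\le\rho\sqrt t$ and $t\le t'\le(1+\rho^2)t$. Both
$z'=x'/\sqrt t$ and $z'=x/\sqrt{t'}$ satisfy $|z'-z|\le1+\theta|z|/2$. Since
$(1-\theta/2)^2>1-\theta$, it follows that
$(1+|z'|^4)\varphi(z')\le C_p\,\varphi(z)^{1-\theta}$. Therefore, by
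(\ref{deriv}),
\[
|R(h)|\le C_p\,\rho^3\varphi(z)^{1-\theta}.
\]
On the other hand, $wD=\gamma\rho^2t^{-p\gamma}\varphi(z)$ by (\ref{defD}),
and $w^p=\rho^{2p}t^p$. As $\gamma(1-\theta)=\theta$, the powers of $t$ cancel
in the product
\[
(wD)^{1-\theta}(w^p)^{\theta}
=\gamma^{1-\theta}\rho^{3-\theta}\varphi(z)^{1-\theta}.
\]
Since $\rho\le1$, we obtain $|R(h)|\le C_p(wD)^{1-\theta}(w^p)^\theta$. Now
(\ref{key}) follows from Young's inequality in the form
$Ka^{1-\theta}b^\theta\le a/2+(2K)^{1/\theta}b$, for $K,a,b\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Note that $N_n>0$, because $N_n=1$ when all the $X_i$ vanish. Let
$\eps=N_n^{1/(2p+1)}$. In proving (\ref{upper}) we may assume $\eps\le1/6$. By
Markov's inequality, the event
\[
A=\big\{|\langle S\rangle_n-1|\le\eps^2\big\}
\]
satisfies $\PP(A^c)\le\eps^{-2p}N_n=\eps$.

\medskip
\emph{The numerator.} Fix $y\in\R$ and put
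\[
x_k=\frac{y-S_k}{\eps},\qquad t_k=2+\frac{1-\langle S\rangle_k}{\eps^2}.
\]
Both $x_{k-1}$ and $t_k$ are $\F_{k-1}$-measurable. Given $\F_{k-1}$, the
increment $x_k-x_{k-1}=-X_k/\eps$ has mean $0$ and variance $t_{k-1}-t_k$.
Applying Lemma \ref{lem} to its conditional law and summing over $k$, we get
\[
\E\,U(x_n,t_n)\le U(x_0,t_0)+C_p\,\eps^{-2p}\sum_{k=1}^n\E|X_k|^{2p}
\le U(x_0,t_0)+C_p\,\eps .
\]
On $\{S_n\le y\}\cap A$ we have $x_n\ge0$ and $1\le t_n\le3$, so
$U(x_n,t_n)\ge1$ by (\ref{major}). At $(x_0,t_0)=(y/\eps,\,2+\eps^{-2})$, the
second term of (\ref{defU}) is at most $2\eps$. Hence
\begin{equation}\label{num}
\PP(S_n\le y,\ A)\le\Phi\Big(\frac{y}{\sqrt{1+2\eps^2}}\Big)+C_p\,\eps .
\end{equation}

\emph{The denominator.} Let $b=\eps^{1+\gamma}$, and put
\[
Y_i=\min(X_i^2,b^2),\qquad d_i=Y_i-\E[Y_i|\F_{i-1}],\qquad M=\sum_{i=1}^nd_i .
\]
Since $0\le X_i^2-Y_i\le b^{2-2p}|X_i|^{2p}=\eps^{1-2p}|X_i|^{2p}$,
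\[
\PP\big(|[S]_n-\langle S\rangle_n-M|>\eps\big)
\le\frac2\eps\sum_{i=1}^n\E(X_i^2-Y_i)\le2\eps .
\]
Next, $|d_i/b|\le1$, and $Y_i^2\le b^2X_i^2$ gives
$\E[(d_i/b)^2|\F_{i-1}]\le\E[X_i^2|\F_{i-1}]$. As $e^u\le1+u+u^2$ for
$|u|\le1$, we have $\E[e^{\pm d_i/b}|\F_{i-1}]\le\exp\E[X_i^2|\F_{i-1}]$, and
so $\E\exp(\pm M/b-\langle S\rangle_n)\le1$. Since $\langle S\rangle_n\le2$ on
$A$, Markov's inequality yields
\[
\PP(|M|>\eps,\ A)\le2\exp(2-\eps^{-\gamma})\le C_p\,\eps .
\]
Together with $\PP(A^c)\le\eps$, these two bounds show that
\begin{equation}\label{den}
\PP(B^c)\le C_p\,\eps,\qquad\text{where }\
B=A\cap\big\{|[S]_n-1|\le3\eps\big\}.
\end{equation}

\emph{The ratio.} Write $W=S_n/\sqrt{[S]_n}$ and fix $x\in\R$. On $B$, the
inequality $W\le x$ implies $S_n\le x\sqrt{1\pm3\eps}$, where the sign is that
of $x$. By (\ref{num}) and (\ref{den}),
\[
\PP(W\le x)\le\Phi(\lambda x)+C_p\,\eps,
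\qquad \lambda=\Big(\frac{1\pm3\eps}{1+2\eps^2}\Big)^{1/2}.
\]
Since $|u\varphi(u)|\le1$, we have
$|\Phi(\lambda x)-\Phi(x)|\le|\log\lambda|\le4\eps$. Thus
$\PP(W\le x)\le\Phi(x)+C_p\,\eps$. The same bound for the differences $-X_i$
gives
\[
\PP(W\le x)\ge1-\PP(-W\le-x)\ge\Phi(x)-C_p\,\eps ,
\]
and (\ref{upper}) is proved.

\medskip
\emph{Optimality.} Let $n\ge2$, and define $\alpha\in(0,1]$ by
$\alpha^{2p+1}=(n-1)^{1-p}$. Take $X_1,\dots,X_{n-1}$ i.i.d.\ with law
$\mathcal N(0,1/(n-1))$, an independent symmetric sign $\xi$, and
\[
X_n=\alpha\,\xi\,\mathbf 1_{\{0<S_{n-1}\le\alpha\}} .
\]
These are martingale differences in their natural filtration, and $S_{n-1}$ is
standard normal. So $q=\PP(0<S_{n-1}\le\alpha)$ lies between
$\varphi(1)\alpha$ and $\alpha/2$. As $\langle S\rangle_n-1=X_n^2$, we have,
with $m_p=\int|u|^{2p}\varphi(u)\,du$,
\[
N_n=m_p(n-1)^{1-p}+2q\alpha^{2p}\le(m_p+1)\,\alpha^{2p+1}\le C_p\,n^{1-p}.
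\]
Now $S_n\le0$ exactly when either $S_{n-1}\le0$, or $0<S_{n-1}\le\alpha$ and
$\xi=-1$. Since $[S]_n>0$ a.s.,
\[
\PP(W\le0)-\Phi(0)=\frac q2\ge\frac{\varphi(1)}2\,\alpha
\ge c_p\,N_n^{1/(2p+1)} ,
\]
which gives (\ref{lower}). \qed

\subsection{Proof of Theorem \ref{th2}}

In passing from (\ref{num}) and (\ref{den}) to (\ref{upper}), we used only
that $[S]_n$ is within $3\eps$ of $1$ on $B$ and is unchanged when every $X_i$
is replaced by $-X_i$. In the example we used only that it is a.s.\ positive.
Both $\langle S\rangle_n$ and the constant $1$ have these properties. \qed

\end{document}
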